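# A Sharp Logarithmic Bound on the Conservatism of Averaged IQCs for Uncertain Markovian Jump Large-scale Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the robustness that is given away when the uncertainties of a Markovian jump large-scale system are bounded only in expectation. The linear feedback gains are fixed, the nominal closed loop is mean square stable, and the global mode is an irreducible Markov chain. The uncertainties must obey their bounds on every sample path and forget at an exponential rate $\rho$. As $\rho\to0$, the mean square and almost sure stability margins are shown to exceed the margin of the scaled bounded real inequalities by a factor of at most $1+O(1/\log^2(1/\rho))$. If every input reaches the uncertainty output of its subsystem in every mode, the bound persists for uncertainties that know only local modes, and it has an $H_\infty$ counterpart. A scalar two-mode example attains the order $1/\log^2(1/\rho)$, and its leading constant is found exactly.

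## I. Introduction

Large-scale systems with random structural changes are often modelled as interconnected Markovian jump linear systems (MJLSs). Decentralized controllers that use the global mode were designed in [1], [2], and controllers that use local or neighboring modes in [3], [4]. Zhuansun and Xiong [5] extended the local mode design to $H_\infty$ control. These works describe local uncertainties and interconnections by integral quadratic constraints (IQCs) that hold *in expectation*. For that description, the global mode conditions of [1], [2] are necessary as well as sufficient.

An averaged IQC is very permissive. It lets an uncertainty collect energy on one sample path and release it on another, after an arbitrarily long time. A stable filter, such as those in the example of [5], can do neither. One may therefore hope that a tighter uncertainty model would certify much better robustness for the same controllers.

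For deterministic systems, scaled small gain conditions are necessary against time-varying dynamic uncertainties [6], [7]; see [8] for later converse theorems. For MJLSs, small gain arguments give lower bounds on stability radii [9], [10], and Todorov and Fragoso [11] showed that such bounds can be arbitrarily conservative for static perturbations. To our knowledge, the margin against dynamic uncertainties with pathwise bounds and fading memory has not been quantified.

Let $\kappa_*$ be the uncertainty size certified by the scaled linear matrix inequalities (LMIs) behind [5]. Let $\kappa(\rho)$ be the true margin, mean square or almost sure, against pathwise bounded uncertainties with forgetting rate $\rho$. For every nominally mean square stable closed loop with an irreducible mode chain and $\kappa_*<\infty$, we prove that there is a constant $C$ such that, for all small $\rho$,
$$\kappa_*\le\kappa(\rho)\le\kappa_*\left(1+\frac{C^2}{\log^2(1/\rho)}\right).$$
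The upper bound comes from first-order linear filters, with coefficients depending on the global mode history, which make the state grow exponentially with probability one. Under a nondegeneracy assumption, nonlinear operators with only the local information allowed in [5] do the same. The order is optimal: in a scalar example with $\kappa_*^2=9/8$,
$$\kappa(\rho)^2=\frac98+\frac{\pi^2+o(1)}{8\log^2(1/\rho)}.$$
Thus the LMIs are exact when memory is unrestricted, but coming within $\delta$ of their margin can require a memory of length $\exp(\Theta(\delta^{-1/2}))$.

The proof uses semidefinite duality, as in [12], and the principle of proportional betting due to Kelly [13]. Fitting a contraction to a prescribed trajectory is a familiar step in converse theorems [6]. Exponentially weighted IQCs come from [14]. The $\pi^2/\log^2$ correction resembles the cutoff effect of Brunet and Derrida [15], although their results are not used.

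Section II recalls the sufficient condition, and Section III defines the uncertainty classes. Section IV proves the general bounds, Section V treats the example, and Section VI gives conclusions.

*Notation:* $\|\cdot\|$ is the Euclidean norm. The norm and inner product of $L_2[0,T]$ are $\|\cdot\|_T$ and $\langle\cdot,\cdot\rangle_T$. The symbol $\dagger$ denotes the pseudoinverse, and $\star$ a block determined by symmetry. "Adapted" means progressively measurable for the filtration $\mathcal F_t$ of the global mode. The letter $c$ denotes positive constants that may change between lines.

## II. Preliminaries

Let $\eta_t$ be an irreducible Markov chain on $\{1,\dots,M\}$ with rate matrix $Q=(q_{\mu\nu})$. Consider a system with $p$ channels,
$$\mathcal S_0:\quad \dot x=A(\eta_t)x+B(\eta_t)v,\qquad y_j=L_j(\eta_t)x,\quad j=1,\dots,p,\tag{1}$$
where $x\in\mathbb R^n$ and $v=(v_1,\dots,v_p)$.

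**Definition 1.** $\mathcal S_0$ is mean square stable (MSS) if $v=0$ implies $\mathrm E\|x(t)\|^2\to0$ for every initial state and mode.

We use two standard facts about MSS systems [16]. The convergence is exponential. Also, symmetric matrices $P(\mu)$ that satisfy $A(\mu)^TP(\mu)+P(\mu)A(\mu)+\sum_\nu q_{\mu\nu}P(\nu)<0$ for all $\mu$ are positive definite.

The scaled bounded real inequality asks for symmetric $P(\mu)$ and scalars $\tau_j$ such that, for all $\mu$ and all $(x,v)\ne0$,
$$2x^TP(\mu)\big(A(\mu)x+B(\mu)v\big)+\sum_\nu q_{\mu\nu}x^TP(\nu)x+\sum_j\tau_j\big(\|L_j(\mu)x\|^2-\|v_j\|^2\big)<0.\tag{2}$$
Taking $x=0$ shows that $\tau_j>0$. For $\rho\ge0$, define the *storage* of channel $j$ by
$$\dot s_j=-\rho s_j+\|y_j\|^2-\|v_j\|^2.\tag{3}$$
The following lemma is the usual sufficiency argument.

**Lemma 1.** Let $\mathcal S_0$ be MSS and let (2) be solvable. If the initial data are deterministic and an adapted input keeps all storages nonnegative, then $x(t)\to0$ in mean square and almost surely.

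*Proof.* The derivative of $\|x\|^2+\sum_js_j$ is at most $c\|x\|^2$, so this quantity has a deterministic bound on each finite interval. Dynkin's formula for $x^TP(\eta_t)x+\sum_j\tau_js_j\ge0$ then gives $\mathrm E\int_0^\infty(\|x\|^2+\|v\|^2)dt<\infty$. Hence $\|x(t)\|^2\le2\int_t^\infty\|x\|\|\dot x\|\,du$, which tends to zero almost surely and in mean. ∎

## III. Problem Statement

We take the system of [5] with fixed local mode dependent gains $u_i=K_i(\eta_{i,t})x_i$. Writing $\hat A_i=A_i+B_iK_i$ and $\hat C_i=C_i+D_iK_i$, the closed-loop subsystems are
$$\mathcal S_i:\quad\dot x_i=\hat A_ix_i+E_ir_i+F_i\xi_i+G_iw_i,\qquad z_i=\hat C_ix_i,\qquad\zeta_i=H_ix_i,\tag{4}$$
for $i=1,\dots,N$. All matrices are evaluated at the local mode $\eta_{i,t}$. The vector of local modes is identified with the irreducible chain $\eta_t$.

The local uncertainty $\xi_i$ is driven by $\zeta_i$. The interconnection $r_i$ is driven by $\underline\zeta_i=(\zeta_k)_{k\ne i}$, and is absent when $N=1$. As in [5], an uncertainty has *local form* if it is generated by causal operators
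$$\xi_i(t)=\phi_i^\xi\big(t,\zeta_i|_0^t,\eta_i|_0^t\big),\qquad r_i(t)=\phi_i^r\big(t,\underline\zeta_i|_0^t,\eta_i|_0^t\big).\tag{5}$$

The first assumption below holds throughout. The second is used only where stated.

1. System (4) is MSS when $r=0$, $\xi=0$ and $w=0$.
2. For every $i$ and every frozen local mode, each of the transfer matrices from $r_i$, $\xi_i$ and $w_i$ to $\zeta_i$ is not identically zero.

**Remark 1.** Assumption 2 holds for all gains if $H_iE_i$, $H_iF_i$ and $H_iG_i$ are nonzero in every mode. This is the case in the numerical example of [5].

**Definition 2.** Adapted inputs $\xi_i,r_i$ are $(\kappa,\rho)$-admissible with initial energy $s_0\ge0$ if, with probability one, for all $t$ and $i$,
$$\int_0^te^{\rho u}\big(\kappa^2\|\zeta_i\|^2-\|\xi_i\|^2\big)du\ge-s_0,\qquad\int_0^te^{\rho u}\big(\kappa^2\|\underline\zeta_i\|^2-\|r_i\|^2\big)du\ge-s_0.\tag{6}$$
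Operators are admissible if they satisfy (6) for every input.

Condition (6) says that the storages of the channels
$$(v_j,y_j)=(\xi_i,\kappa\zeta_i),\quad(r_i,\kappa\underline\zeta_i),\qquad i=1,\dots,N,\tag{7}$$
stay nonnegative when started at $s_0$. By comparison in (3), the class grows as $\rho$ decreases. For $\kappa=1$, taking expectations gives the IQCs of [5] with offset $s_0$. For example, the filter $10/(s+10)$ used in [5] is admissible for $\rho<20$, with $\kappa=10/(10-\rho/2)$.

**Definition 3.** Let $w=0$. The margin $\kappa_{\rm ms}(\rho)$ is the supremum of the $\kappa$ for which $\mathrm E\|x(t)\|^2\to0$ for all initial data, all $s_0$ and all $(\kappa,\rho)$-admissible inputs. The margin $\kappa_{\rm as}(\rho)$ is defined in the same way, with $x(t)\to0$ almost surely.

Let $\mathrm{LMI}(\kappa,\gamma)$ denote the following inequalities in $P_i(\mu)>0$, $\tau_i>0$ and $\theta_i>0$, for all $i$ and $\mu$:
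$$\begin{bmatrix}\Upsilon_i+\hat C_i^T\hat C_i&P_iE_i&P_iF_i&P_iG_i\\ \star&-\theta_iI&0&0\\ \star&\star&-\tau_iI&0\\ \star&\star&\star&-\gamma^2I\end{bmatrix}<0.\tag{8}$$
Here the argument $\mu$ is omitted, and
$$\Upsilon_i=\hat A_i^TP_i+P_i\hat A_i+\sum_\nu q_{\mu\nu}P_i(\nu)+\kappa^2\Big(\tau_i+\sum_{k\ne i}\theta_k\Big)H_i^TH_i.$$
Deleting $\hat C_i^T\hat C_i$ and the last block row and column gives $\mathrm{LMI}(\kappa)$. Let $\kappa_*$ be the supremum of the $\kappa$ for which $\mathrm{LMI}(\kappa)$ is feasible. It is positive by Assumption 1. If it is finite, $\mathrm{LMI}(\kappa_*)$ is infeasible, because the inequalities are strict.

Stacking the subsystems with the channels (7) gives a system $\mathcal S_0$ for which (2) is equivalent to $\mathrm{LMI}(\kappa)$. In one direction, take $P$ block diagonal. In the other, restrict (2) to the variables of one subsystem. Adding the channel $(w,z/\gamma)$ gives $\mathrm{LMI}(\kappa,\gamma)$ in the same way.

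**Remark 2.** Every controller produced by Theorem 1 of [5] satisfies $\mathrm{LMI}(1,\gamma)$. To see this, evaluate inequality (18) of that paper at the input uncertainty equal to the gain mismatch.

Lemma 1 shows that both margins are at least $\kappa_*$. Our aim is to find how much larger they can be.

## IV. The Main Results

We first construct a bounded input that returns, on average, more energy than it uses. We then repeat it, risking a small fraction of the stored energy each time.

**Definition 4.** Let $\emptyset\ne J\subseteq\{1,\dots,p\}$, $T>0$ and $0<d\le1\le R$. A $(J,T,d,R)$-*probe* for $\mathcal S_0$ consists, for each initial mode, of finitely many adapted inputs $v^\ell$ on $[0,T]$. They vanish in the channels outside $J$, and their zero-state outputs $y^\ell$ satisfy, for $j\in J$,
$$\bar{\mathrm E}\big(\|y_j^\ell\|_T^2-\|v_j^\ell\|_T^2\big)\ge d,\qquad\bar{\mathrm E}\big(\|y_j^\ell\|_T^2+\|v_j^\ell\|_T^2\big)\le1,\qquad\|y_j^\ell\|_T^2+\|v_j^\ell\|_T^2\le R\ \text{ a.s.}$$
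Here $\bar{\mathrm E}$ is the expectation combined with the uniform average over $\ell$.

**Lemma 2.** Let $\mathcal S_0$ be MSS and let (2) be unsolvable. There are a set $J$ and a constant $c$ with the following properties.

1. Inequality (2) stays unsolvable if channels outside $J$ are deleted.
2. For each $\delta\in(0,1]$, the system with outputs $\sqrt{1+\delta}\,y_j$ has a $(J,T,e^{-cT},1)$-probe with $2\le T\le c/\sqrt\delta$.
3. For some $h>0$, the inputs of this probe vanish on $[0,1+h]$, and $v^\ell(t)$ is $\mathcal F_{t-h}$-measurable afterwards. They are smooth except at time $1+h$ and at the times $h$ after a mode jump.

*Proof.*

*Step 1: a stationary second moment.* As $P$ and $\tau$ vary, the $M$-tuples of quadratic forms in (2) fill a linear space. This space misses the open cone of negative definite tuples. By separation, it is orthogonal to a nonzero tuple
$$\begin{bmatrix}X(\mu)&W(\mu)^T\\W(\mu)&U(\mu)\end{bmatrix}\ge0.$$
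Put $\bar K=WX^\dagger$, with block rows $\bar K_j$. Then $W=\bar KX$ and $U\ge\bar KX\bar K^T$. Orthogonality gives
$$(A+B\bar K)X+X(A+B\bar K)^T+\sum_\nu q_{\nu\mu}X(\nu)=0\quad\text{at every }\mu,\tag{9}$$
$$\beta_j:=\sum_\mu\operatorname{tr}L_jXL_j^T=\sum_\mu\operatorname{tr}U_{jj}\ \ge\ \alpha_j:=\sum_\mu\operatorname{tr}\bar K_jX\bar K_j^T.\tag{10}$$
We have $X\ne0$, since otherwise (10) forces the whole tuple to vanish.

Let $J=\{j:\alpha_j>0\}$. For $j\notin J$ we have $\bar K_jX=0$, and hence $\bar K_j=0$. If $J$ were empty, (9) would give a nonzero constant second moment of the unforced system, contrary to mean square stability.

Suppose (2) were solvable on a channel set $J'\supseteq J$. Substitute $v=\bar K(\mu)x$, pair with $X(\mu)$ and sum over $\mu$. This gives $\sum_{j\in J'}\tau_j(\beta_j-\alpha_j)<0$, which contradicts (10). Property 1 follows.

*Step 2: a window.* Fix the initial mode and put $\pi_\mu=\Pr(\eta_1=\mu)>0$. For $\ell=1,\dots,n$, let $\bar x^\ell(1)$ be the $\ell$-th column of $(nX(\mu)/\pi_\mu)^{1/2}$ on the event $\eta_1=\mu$. Continue by $\dot{\bar x}=(A+B\bar K)\bar x$. By (9),
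$$\bar{\mathrm E}\big[\bar x(t)\bar x(t)^T\mathbf 1_{\eta_t=\mu}\big]=X(\mu),\qquad t\ge1.\tag{11}$$

Let $T=1+c_0/\sqrt\delta$, with $c_0\ge1$ chosen below. Let $\varphi(t)=\sin(\pi(t-1)/(T-1))$ on $[1,T]$ and $\varphi=0$ elsewhere. Take $v=\varphi\bar K\bar x$, so that $\bar{\mathrm E}\|v_j\|_T^2=\alpha_j\|\varphi\|_T^2$. If $\Psi$ is the transition matrix of the unforced system, the zero-state response is
$$x(t)=\varphi(t)\bar x(t)-\int_1^t\dot\varphi(u)\Psi(t,u)\bar x(u)\,du.$$

By (11) and the Markov property,
$$g_j(a)=\bar{\mathrm E}\big[(L_j\bar x(u+a))^TL_j\Psi(u+a,u)\bar x(u)\big],\qquad L_j=L_j(\eta_{u+a}),$$
does not depend on $u\ge1$. It decays exponentially in $a$, by mean square stability and the Cauchy–Schwarz inequality. Expanding $\|y_j\|^2$ and dropping a square gives
$$\bar{\mathrm E}\|y_j\|_T^2\ge\beta_j\|\varphi\|_T^2-2\int_0^\infty g_j(a)\int\varphi(u+a)\dot\varphi(u)\,du\,da.$$
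Since $\int\varphi\dot\varphi=0$, the inner integral equals $\int(\varphi(u+a)-\varphi(u))\dot\varphi(u)du$. Its modulus is at most $a\|\dot\varphi\|_T^2=a\pi^2c_0^{-2}\delta\|\varphi\|_T^2$. For $c_0$ large, independently of $\delta$, we obtain
$$(1+\delta)\bar{\mathrm E}\|y_j\|_T^2-\bar{\mathrm E}\|v_j\|_T^2>\tfrac12\delta\alpha_j\|\varphi\|_T^2\ge c/T,\qquad j\in J.\tag{12}$$

*Step 3: delay and scaling.* Replace $v(t)$ by $v(t-h)$. Continuity of translation in $L_2$ and bounded convergence show that (12) persists for small $h>0$. This gives property 3. By Gronwall's inequality, all input and output energies are at most $e^{cT}$ on every path, uniformly in $h$. Rescaling the inputs gives property 2. ∎

**Lemma 3.** Suppose $\mathcal S_0$ has a $(J,T,d,R)$-probe and
$$0<\rho\le\frac{d^2}{256\,pRT}.\tag{13}$$
Let $x(t_0)$ and $s_j(t_0)>0$ be $\mathcal F_{t_0}$-measurable, and let $\omega$ be a given adapted, locally bounded input. Then there is an adapted $v$ such that, when $\mathcal S_0$ is driven by $v+\omega$, the storages (3) stay positive and
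$$\liminf_{t\to\infty}\frac1t\log\int_{t_0}^t\|y_j\|^2du\ge\rho\quad\text{a.s.},\qquad j\in J.\tag{14}$$
Only $v$ is charged in (3). On each interval $[t_k,t_{k+1})$, where $t_k=t_0+kT$, the input $v$ is a multiple of a shifted probe input, selected at time $t_k$.

*Proof.* Suppose the storages $s_j=s_j(t_k)$ are positive. Put
$$\Phi_k=\sum_{j\in J}\frac1{s_j},\qquad\epsilon=\frac d{32R},\qquad b=\frac\epsilon{\Phi_k}.$$
Then $b\le\epsilon s_j$ for $j\in J$. Also, (13) gives $e^{\rho T}\le1+d/2\le2$.

Consider the candidate inputs $\sigma\sqrt b\,v^\ell$, where $\sigma=\pm1$ and the probe is started at $t_k$ from mode $\eta_{t_k}$. Each candidate keeps the storages positive, because $s_j(t_k+t)\ge e^{-\rho t}(s_j-2bR)>0$ for $j\in J$ and $t\le T$. Channels outside $J$ spend nothing.

The output is $a_j+\sigma\sqrt b\,y_j^\ell$, where $a_j$ is the response to $x(t_k)$ and $\omega$. The term $a_j$ may be large, but it does not depend on $(\sigma,\ell)$. Let $\chi_j$ be the point of $[-\|y_j^\ell\|_T^2,\|y_j^\ell\|_T^2]$ nearest to $2b^{-1/2}\langle a_j,y_j^\ell\rangle_T$. Expanding the square and using its nonnegativity gives
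$$\|a_j+\sigma\sqrt b\,y_j^\ell\|_T^2\ge b\big(\|y_j^\ell\|_T^2+\sigma\chi_j\big).$$
Therefore
$$s_j(t_{k+1})\ge e^{-\rho T}(s_j+bY_j),\qquad Y_j=\|y_j^\ell\|_T^2+\sigma\chi_j-e^{\rho T}\|v_j^\ell\|_T^2.$$

Let $\bar{\mathrm E}$ now be conditional on $\mathcal F_{t_k}$ and include the average over $\sigma$. The term $\sigma\chi_j$ averages to zero, and $|Y_j|\le2(\|y_j^\ell\|_T^2+\|v_j^\ell\|_T^2)$. Hence
$$\bar{\mathrm E}Y_j\ge d/2,\qquad\bar{\mathrm E}Y_j^2\le4R,\qquad|bY_j/s_j|\le1/2.$$
Using $(1+u)^{-1}\le1-u+2u^2$ for $|u|\le1/2$, we get
$$\bar{\mathrm E}\frac1{s_j+bY_j}\le\frac1{s_j}-\frac b{s_j^2}\Big(\frac d2-8R\epsilon\Big)=\frac1{s_j}-\frac{bd}{4s_j^2}.$$
Since $\sum_{j\in J}s_j^{-2}\ge\Phi_k^2/p$, it follows that
$$\bar{\mathrm E}\,\Phi_{k+1}\le e^{\rho T}\Big(1-\frac{d^2}{128pR}\Big)\Phi_k\le e^{-\rho T}\Phi_k.$$

Select the first candidate that minimizes $\mathrm E[\Phi_{k+1}\mid\mathcal F_{t_k}]$. It does at least as well as the average. Then $e^{\rho kT}\Phi_k/\Phi_0$ is a nonnegative supermartingale, so it is almost surely bounded. Thus $\inf_ke^{-\rho kT}s_j(t_k)>0$ almost surely for $j\in J$. Finally, $s_j(t)\le s_j(t_0)+\int_{t_0}^t\|y_j\|^2du$, which gives (14). ∎

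These lemmas yield the bound on the stability margins.

**Theorem 1.** Suppose Assumption 1 holds, $\kappa_*<\infty$ and $w=0$. There is a constant $C$, depending on the closed loop, such that the following statements hold for
$$0<\delta\le1,\qquad\kappa=(1+\delta)\kappa_*,\qquad\rho=e^{-C/\sqrt\delta}.$$

**(a)** For all initial data and every $s_0>0$, there are $(\kappa,\rho)$-admissible first-order linear filters, one per channel and with adapted coefficients, for which
$$\liminf_{t\to\infty}\frac1t\log\int_0^t\|x\|^2du\ge\rho\quad\text{a.s.}\tag{15}$$

**(b)** If Assumption 2 holds and $\zeta_i(0)\ne0$ for all $i$, then (15) is also produced by $(\kappa,\rho)$-admissible operators of the local form (5), with $s_0=0$.

Consequently $\kappa_{\rm ms}(0)=\kappa_{\rm as}(0)=\kappa_*$, and for $0<\rho\le e^{-C}$,
$$\kappa_*\le\kappa_{\rm ms}(\rho),\ \kappa_{\rm as}(\rho)\le\kappa_*\Big(1+\frac{C^2}{\log^2(1/\rho)}\Big).\tag{16}$$

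*Proof.* Apply Lemma 2 to the channels (7) at size $\kappa_*$. From now on, $y_j$ includes the factor $\sqrt{1+\delta}$. For $C$ large enough, (13) holds for every $\delta\in(0,1]$. Step 1 below proves (a) and (16), and Steps 2 and 3 prove (b).

*Step 1: linear filters.* Use Lemma 3 with $t_0=0$, $\omega=0$ and $s_j(0)=s_0$. Denote the resulting signals by $v_j^\circ$, $y_j^\circ$ and $s_j$. Put $a_j=y_j^\circ/\sqrt{s_j}$ and $b_j=v_j^\circ/\sqrt{s_j}$, and define a filter with scalar state $m_j$ by
$$\dot m_j=-\tfrac12\big(\rho+\|a_j\|^2+\|b_j\|^2\big)m_j+a_j^Ty_j,\qquad v_j=b_jm_j,\qquad m_j(0)=\sqrt{s_0}.\tag{17}$$
For every input $y_j$ and every sample path,
$$\frac d{dt}m_j^2=-\rho m_j^2+\|y_j\|^2-\|v_j\|^2-\|y_j-a_jm_j\|^2.$$
So the filter is admissible. For $y_j=y_j^\circ$, its solution is $m_j=\sqrt{s_j}$ and its output is $v_j^\circ$. By uniqueness for linear equations, the closed loop follows the constructed trajectory, and (14) gives (15).

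Property (15) excludes almost sure convergence. By Fatou's lemma it also gives $t^{-1}\mathrm E\int_0^t\|x\|^2du\to\infty$, which excludes mean square convergence. With Lemma 1 this proves (16). The case $\rho=0$ follows because the classes are nested.

*Step 2: recovering the global mode.* Set all uncertainty inputs to zero on $[0,1]$. Each block then knows the positive number
$$\Theta_j=\int_0^1e^{\rho u}\|y_j\|^2du.$$
For a channel $j$ entering subsystem $i$, choose a unit vector $f_j$ whose transfer to $\zeta_i$ is nonzero in every local mode. Assumption 2 permits this, since only finitely many proper subspaces must be avoided.

Divide $[1,\infty)$ into slots of length $h/2$, with $h$ from Lemma 2. In the interior of each half-slot, fix an increasing infinite sequence of instants that avoids the times $1+kT$ and $2+h+kT$. A block sends a binary sequence by using one instant for each bit. For a one, it emits
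$$\omega_j(t)=\sqrt{\delta\Theta_j/2}\;e^{-t}f_j$$
from that instant until halfway to the next. At all other times $\omega_j=0$. Since $\rho\le1$,
$$\int_1^\infty e^{\rho u}\|\omega_j\|^2du\le\delta\Theta_j/2.\tag{18}$$

Fix a Borel coding of finite mode histories by binary sequences. In the first half of a slot, block $\xi_i$ sends the history of $\eta_i$ up to the start of the slot. In the second half, block $r_i$ sends the global history up to that same time. This defines an adapted process $\omega$ before $v$ is chosen. Now obtain $v$ from Lemma 3, with this $\omega$, $t_0=1$ and $s_j(1)=e^{-\rho}\Theta_j/2$.

Almost surely, no mode jump occurs at a signalling instant or $h$ before one. Near such an instant the mode is constant and $v$ is smooth, so the only possible singularity in the input of $\mathcal S_i$ is the start of a pulse. By the choice of $f_j$, a pulse makes some derivative of $\zeta_i$ jump. Hence the bit is zero exactly when $\zeta_i$ is smooth near the instant.

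Block $r_i$ observes $\eta_i$ and every $\zeta_k$ with $k\ne i$, so it knows its message by the middle of the slot. Block $\xi_i$ then reads that message from $\zeta_i$. Thus, from the end of the first slot on, every block knows at time $t$ the global history up to $t-h$. By property 3 of Lemma 2, it can compute $v_j(t)+\omega_j(t)$. For $N=1$ the local mode is already the global mode.

*Step 3: admissibility.* Positivity of $s_j$ gives $\int_0^te^{\rho u}(\|y_j\|^2-\|v_j\|^2)du>\Theta_j/2$ for $t\ge1$. We also have
$$\|v_j+\omega_j\|^2\le(1+\delta)\|v_j\|^2+(1+\delta^{-1})\|\omega_j\|^2.$$
Together with (18), these inequalities give
$$\int_0^te^{\rho u}\big((1+\delta)\|y_j\|^2-\|v_j+\omega_j\|^2\big)du>0,\qquad t\ge1.\tag{19}$$
This is (6) with $\kappa=(1+\delta)\kappa_*$ and $s_0=0$.

On an arbitrary input, let each block follow the same rule, but switch off permanently if decoding fails or its integral in (19) vanishes at some $t\ge1$. These causal operators satisfy (6) for every input. By (19) and induction over half-slots, almost surely none switches off in the closed loop. So (15) holds. ∎

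For the $H_\infty$ problem, define the closed-loop gain as the supremum of $(\mathrm E\int_0^\infty\|z\|^2dt\,/\,\mathrm E\int_0^\infty\|w\|^2dt)^{1/2}$ with $x(0)=0$. The supremum is over nonzero adapted $w$ of finite expected energy, as is usual for the bounded real lemma [16]. Feasibility of $\mathrm{LMI}(\kappa,\gamma)$ bounds this gain by $\gamma$ when $s_0=0$. The next theorem is a quantitative converse.

**Theorem 2.** Suppose Assumptions 1 and 2 hold, $0<\kappa<\kappa_*$, $\gamma>0$, and $\mathrm{LMI}(\kappa,\gamma)$ is infeasible. There is a constant $C$ such that, for each $\delta\in(0,1]$, some $\big((1+\delta)\kappa,\,e^{-C/\sqrt\delta}\big)$-admissible operators of the form (5), with $s_0=0$, give a closed-loop gain of at least $\gamma/\sqrt{1+\delta}$.

*Proof.* Apply Lemma 2 to the channels (7) together with $(v_p,y_p)=(w,z/\gamma)$. Since $\mathrm{LMI}(\kappa)$ is feasible, property 1 shows that $p\in J$.

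On $[0,1]$, let each $w_i$ be a constant unit vector whose transfer to $\zeta_i$ is nonzero in every mode. Then $\Theta_j>0$ almost surely for all uncertainty channels. Repeat Steps 2 and 3 above with $\omega_p=0$, $s_p(1)=1$, and $w=v_p$ after time $1$. Positivity of $s_p$ gives
$$\int_0^t\|w\|^2du\le N+1+(1+\delta)\gamma^{-2}\int_0^t\|z\|^2du.$$
The expectation $\mathrm E\int_0^t\|z\|^2du$ is finite, by the bound used in Lemma 1, and tends to infinity by (14). Cutting $w$ off at time $t$ leaves $z$ unchanged on $[0,t]$. Take expectations and let $t\to\infty$. ∎

**Remark 3.** The logarithm is caused by the jumps. If $M=1$, then (11) bounds $\bar x$, and the energies in Lemma 2 are $O(T)$. The probe then has $R=1$ and $d$ of order $\delta$, so (13) gives the polynomial bound $\kappa_*(1+O(\rho^{2/5}))$ in (16).

## V. An Example Attaining the Bound

Take $N=1$, no control input, and
$$Q=\begin{bmatrix}-1&1\\1&-1\end{bmatrix},\qquad\begin{aligned}&\text{mode 1:}&\dot x&=-\tfrac12x+\xi,&\zeta&=0,\\&\text{mode 2:}&\dot x&=-\tfrac12x,&\zeta&=x.\end{aligned}\tag{20}$$
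The uncertainty receives energy in mode 2 and can act only in mode 1, so memoryless uncertainties of any size are harmless. Assumption 2 fails here, but the filters (17) already have local form because $N=1$.

With $\tau=1$, $\mathrm{LMI}(\kappa)$ reads $p_1^2-2p_1+p_2<0$ and $\kappa^2+p_1-2p_2<0$. Eliminating $p_2$ gives $\kappa^2<3p_1-2p_1^2$. Hence $\kappa_*^2=9/8$, with limiting solution $(p_1,p_2)=(3/4,15/16)$.

**Theorem 3.** For system (20), both $\kappa_{\rm ms}(\rho)^2$ and $\kappa_{\rm as}(\rho)^2$ equal
$$\frac98+\frac{\pi^2+o(1)}{8\log^2(1/\rho)}\qquad\text{as }\rho\to0.$$

*Proof.* Write $\kappa^2=9/8+\delta$, $\Lambda=\log(1/\rho)$ and $\tilde\xi=\xi-\frac34x$. The storage obeys $\dot s=-\rho s+\kappa^2\zeta^2-\xi^2$. Let $\mathcal L$ be the generator and put $V_0=s+p_\mu x^2$, with the limiting $p_\mu$. Direct calculation gives
$$\mathcal LV_0=-\rho s-\tilde\xi^2\ \text{ in mode 1},\qquad\mathcal LV_0=-\rho s+\delta x^2-\xi^2\ \text{ in mode 2}.\tag{21}$$

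*Step 1: stability.* Fix $0<a<1$, and put $k=a\pi/(4\Lambda)$ and $\delta=2k^2$. By increasing $s_0$, we may assume $s>0$ at all times. Define
$$\mathcal E=s+\tfrac98x^2,\qquad\ell=\log\frac{8\mathcal E}{9x^2}\in[0,\infty].$$
In mode 1, $\frac d{dt}x^2=\frac12x^2+2x\tilde\xi$ and $\dot{\mathcal E}=-\rho s+\frac34x\tilde\xi-\tilde\xi^2\le|x\tilde\xi|$. In mode 2, $\frac d{dt}x^2=-x^2$ and $\dot{\mathcal E}\le\delta x^2$.

Consider $V=V_0+x^2g_\mu(\ell)$, where $g_1,g_2$ are nondecreasing $C^1$ functions that are constant for large $\ell$. Between jumps,
$$\frac d{dt}(x^2g_\mu)=(g_\mu-g_\mu')\frac d{dt}x^2+g_\mu'\frac{x^2}{\mathcal E}\dot{\mathcal E}.$$
Use $x^2\le\mathcal E$ and (21), and maximize over $\tilde\xi$. This gives $\mathcal LV\le-\rho s+\Gamma_\mu x^2$, where
$$\Gamma_1=(|g_1|+2g_1')^2+g_2-\tfrac12g_1-\tfrac12g_1',\qquad\Gamma_2=\delta+(1+\delta)g_2'+g_1-2g_2.$$

Choose $4<\beta<4/a$ and $\frac14<\lambda<\frac12-\frac1\beta$. For a small fixed $\epsilon>0$, put $\ell_0=\frac2{\beta k}\arctan(\epsilon/k)$. On $[0,\ell_0]$ define
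$$g_1=k\tan\big(\beta k(\ell-\ell_0/2)\big),\qquad g_2=\tfrac12g_1+\lambda g_1'+k^2.$$
Then $|g_1|\le\epsilon$, $g_1'=\beta(g_1^2+k^2)$ and $g_2'=(\frac12+2\lambda\beta g_1)g_1'$. For $k\le\epsilon$, substitution gives
$$\Gamma_1=\Big(\frac1\beta+\lambda-\frac12+O(\epsilon)\Big)g_1',\qquad\Gamma_2=\Big(\frac12-2\lambda+O(\epsilon)\Big)g_1'.$$
For $\epsilon$ small, independently of $\rho$, we therefore have $g_2'\ge0$ and $\Gamma_\mu\le-ck^2$ on $[0,\ell_0]$.

Extend each $g_\mu$ by letting its derivative decrease linearly to zero on $[\ell_0,\ell_0+1]$ and stay zero afterwards. For small $\epsilon$, we have $|g_\mu|\le\frac12$ and $0\le g_\mu'\le1$. Hence $\Gamma_\mu\le7$ everywhere.

Now $\ell_0=4\Lambda/(a\beta)-O(1)$, so $\rho e^{\ell_0}\to\infty$. For small $\rho$ and $\ell\ge\ell_0$, it follows that $\rho s\ge\rho(e^{\ell_0}-1)x^2\ge16x^2$. Thus
$$\mathcal LV\le-\tfrac12\rho s-ck^2x^2$$
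everywhere. Since $s+x^2/4\le V\le s+2x^2$, the process $e^{c't}V$ is a nonnegative supermartingale for some $c'>0$. So $x\to0$ in mean square and almost surely. Both squared margins are therefore at least $9/8+a^2\pi^2/(8\Lambda^2)$.

*Step 2: an input with positive mean surplus.* Now fix $a>1$ and put
$$T_0=\frac{5\Lambda}a,\qquad k=\frac\pi{T_0},\qquad\delta=\frac{25}8ak^2=\frac{a^3\pi^2}{8\Lambda^2}.$$
Starting from $x=0$, apply $\xi=1$ until $x$ first equals $1$. If this has not happened by time $3$, switch the input off. From either initial mode, the attempt costs at most $3$ and succeeds with a positive probability independent of $\rho$. At success the mode is almost surely $1$. Restart the clock there.

On $[0,T_0]$, put $\varphi=\sin(kt)/k$ and
$$X_2=\varphi^2+\tfrac12(1-e^{-2t}),\qquad X_1=2X_2+\dot X_2=2\varphi^2+2\varphi\dot\varphi+1\ge\tfrac13(1+\varphi^2),$$
$$K(t)=\frac34+\frac{5\dot X_2+2\ddot X_2}{4X_1}.$$
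Apply $\xi=K(t)x$ in mode 1, and $\xi=0$ in mode 2 and after $T_0$. The functions above satisfy
$$\dot X_1=(2K-2)X_1+X_2,\qquad\dot X_2=X_1-2X_2,\qquad(X_1,X_2)(0)=(1,0).$$
These are the second moment equations, so $X_\mu=\mathrm E[x^2\mathbf 1_{\eta_t=\mu}]$, conditionally on success.

Since $5\dot X_2+2\ddot X_2=10\varphi\dot\varphi+O(1)$, we have
$$K-\tfrac34=O\Big(\frac1{1+\varphi}\Big),\qquad\big(K-\tfrac34\big)^2X_1=\tfrac{25}8\dot\varphi^2+O\Big(\frac1{1+\varphi}\Big).\tag{22}$$
Moreover, $\int_0^{T_0}dt/(1+\varphi)=O(\log T_0)$ and $X_\mu(T_0)\le1$. Integrating the identities (21) with $\rho=0$ yields
$$\begin{aligned}\mathrm E\int_0^{T_0}(\kappa^2\zeta^2-\xi^2)dt&=\int_0^{T_0}\Big(\delta X_2-\big(K-\tfrac34\big)^2X_1\Big)dt+O(1)\\&\ge\tfrac{25}{16}(a-1)T_0-O(\log T_0).\end{aligned}\tag{23}$$
The mean input and output energies are $O(T_0^3)$.

*Step 3: truncation and instability.* By (22),
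$$x(t)^2\le T_0^{\,c}Z_t,\qquad Z_t=\exp\int_0^t\psi(\eta_u)du,\qquad\psi(1)=\tfrac12,\quad\psi(2)=-1.$$
The Feynman–Kac formula gives $\mathrm EZ_t^{1+\alpha}\le\sqrt2\,e^{\varrho(\alpha)t}$, where $\varrho(\alpha)$ is the largest eigenvalue of the symmetric matrix $Q+(1+\alpha)\operatorname{diag}(\frac12,-1)$. At $\alpha=0$ this eigenvalue is zero and simple, with unit eigenvector $(2,1)/\sqrt5$. Hence $\varrho'(0)=1/5$, and we can fix $\alpha>0$ with $\varrho(\alpha)<\alpha\sqrt a/5$.

Put $S=\sup_{t\le T_0}x(t)^2$ and $R=e^{\sqrt aT_0/5}=\rho^{-1/\sqrt a}$. Since $\log Z_t$ is Lipschitz, the supremum of $Z_t$ is within a constant factor of its maximum over integer times. Therefore
$$\mathrm E[S\mathbf 1_{S\ge R}]\le R^{-\alpha}\mathrm ES^{1+\alpha}\le T_0^{\,c}\,e^{(\varrho(\alpha)-\alpha\sqrt a/5)T_0}.$$
Switch the input off when $x^2$ reaches $R$. This changes the mean energies by at most $cT_0\mathrm E[S\mathbf 1_{S\ge R}]=o(1)$.

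Including the initial attempt, we now have an input on $[0,T_0+3]$ with three properties. Its mean surplus is at least $cT_0$, by (23). Its mean energies are $O(T_0^3)$. Its pathwise energies are $O(T_0R)$. After scaling, it is a probe with bound $R$ and $d\ge cT_0^{-2}$.

The right side of (13) is then at least $c\Lambda^{-5}\rho^{1/\sqrt a}$, which exceeds $\rho$ for small $\rho$. Lemma 3 and the filter (17) give a $(\kappa,\rho)$-admissible uncertainty satisfying (15). So both squared margins are at most $9/8+a^3\pi^2/(8\Lambda^2)$. Letting $a\to1$ in the two bounds completes the proof. ∎

## VI. Conclusions

For fixed, nominally stabilizing gains and an irreducible mode chain, imposing the IQCs of [5] on every sample path does not enlarge the stability margin. Asking only for almost sure stability does not enlarge it either. Adding a forgetting rate $\rho$ enlarges it by at most $O(1/\log^2(1/\rho))$, and a scalar system attains this order with an explicit constant.

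The results concern the uncertainty model and do not measure the conservatism of the gain parametrization in [5]. The local operators of Theorems 1(b) and 2 are discontinuous. We have not determined whether the same bounds hold for continuous operators with only local information.
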